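\documentclass{article}

\usepackage{amsthm, amssymb, amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\one}{\mathbf{1}}

\title{The Surface Area of Degree-$d$ Polynomials\\ Beyond Gaussian Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

We construct polynomial threshold functions whose surface area grows faster than their degree under light-tailed product measures. If the coordinates are independent with density proportional to $e^{-|t|^a}$ for a fixed $a\geq 2$, we show that the largest surface area of a degree-$d$ polynomial threshold function, over all dimensions, is
$$
\Theta\bigl(d^{3/2-1/a}\bigr).
$$
At $a=2$ this is the order of Kane's bound $d/\sqrt{2\pi}$ on Gaussian surface area \cite{Kane}. Linear growth is fragile: adding any positive multiple of $t^4$ to the Gaussian potential changes the order from $d$ to $d^{5/4}$. For i.i.d.\ log-concave coordinates we determine exactly when a dimension-free linear bound holds, and we show that every growth exponent in $[1,2)$ occurs.

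Klivans, O'Donnell and Servedio \cite{KOS} showed that Gaussian surface area controls the cost of agnostic learning. Kane's bound for it is attained by products of distinct homogeneous linear functions. The room for improvement therefore lies in the choice of distribution, and he ends his paper by asking about other distributions. On the hypercube, the corresponding $O(d\sqrt n)$ bound for average sensitivity has recently been proved \cite{OpenAI}. We consider distributions with a density.

For a product of bounded densities, counting zeros on lines parallel to the axes gives a surface area of $O(nd)$ in dimension $n$ (compare \cite{MNP}). The closest dimension-free results that we know of for the densities $e^{-|t|^a}$ concern norms. For $a$ an even integer, Kosov \cite{Kosov} proves $\|\nabla p\|_q\leq C_{a,q}\,d^{1-1/a}\|p\|_q$ for degree-$d$ polynomials and even $q$. This extends the one-variable Markov--Bernstein inequality (see \cite{LL}). Such an inequality does not control an individual zero set, and our results show that the surface area can exceed this Markov--Bernstein factor by a further factor of order $\sqrt d$.

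Our examples are sums $\sum_iP(x_i)$ that are dominated by the largest coordinate and oscillate rapidly in it. The polynomial $P$ is a Chebyshev polynomial multiplied by a classical Jackson kernel. For the upper bounds, a version of Kane's rotation argument handles the coordinates of moderate size. The main step is to show that the remaining coordinates carry little of the surface area, however many of them there are. This is an analogue for zero sets of the principle of Mhaskar and Saff \cite{MS} that a weighted polynomial lives on an interval determined by its degree. We prove it by counting dimensions.

\subsection{Basic Definitions}

Throughout, $\mu$ is a probability measure on $\R$ with a log-concave density $\rho$. After a translation we write $\rho=\rho(0)e^{-V}$, where $V:\R\to[0,\infty]$ is convex and lower semicontinuous and $V(0)=0$. By $V'$ we mean the one-sided derivative taken on the side away from $0$. For $v>0$ we write
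$$
\{V\leq v\}=[\alpha(v),\beta(v)],\qquad \ell(v)=\beta(v)-\alpha(v)>0 .
$$
If $\rho$ is even and continuous, then $\ell(V(t))=2|t|$ whenever $0<V(t)<\infty$. Convexity gives
\begin{equation}\label{length}
\ell(sv)\leq s\,\ell(v)\qquad (s\geq 1).
\end{equation}

A degree-$d$ polynomial threshold function is $f=\sgn(p)$, with $p$ a real polynomial on $\R^n$ of degree at most $d$. As in the integral formula of \cite{Kane}, its surface area is
$$
\Gamma_\mu(f):=\sigma(\partial\{p>0\}),\qquad d\sigma=\prod_{i=1}^n\rho(x_i)\,d\mathcal H^{n-1}(x),
$$
where $\mathcal H^{n-1}$ is Hausdorff measure. Let $\Gamma_\mu(n,d)$ be the supremum over these $f$, and let $\Gamma_\mu(d)=\sup_n\Gamma_\mu(n,d)$.

We call $\mu$ \emph{regular} if $\rho$ is continuous on $\R$ and there is a $K\geq2$ such that $|V'(t')|\leq K|V'(t)|$ whenever $t,t'$ have the same sign and $1\leq V(t)\leq V(t')\leq 2V(t)<\infty$. The positive constants $c,C$, and those implied by $O$ and $\Theta$, depend only on $\mu$.

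\subsection{Statement of Results}

The first theorem needs no regularity.

\begin{thm}\label{dichotomy}
Let $\mu$ be log-concave. If $V$ is finite everywhere and
\begin{equation}\label{criterion}
\sup_{V(t)\geq 1}\frac{|V'(t)|}{\ell(V(t))}<\infty,
\end{equation}
then $\Gamma_\mu(d)=\Theta(d)$. In every other case $\Gamma_\mu(d)/d\to\infty$. In particular, for even $\rho$ we have $\Gamma_\mu(d)=O(d)$ if and only if $V(t)=O(t^2)$ as $t\to\infty$.
\end{thm}

The second gives the rate of growth in both the degree and the dimension. Define
$$
\Phi(n,d):=d+d\,\sup\sqrt{\frac{|V'(t)|}{\ell(V(t))}},
$$
where the supremum is over all $t$ satisfying
$$
1\leq V(t)\leq\ln n\qquad\text{and}\qquad V(t)\,\ell(V(t))\,|V'(t)|\leq d^2 ,
$$
and is $0$ if there is no such $t$.

\begin{thm}\label{order}
If $\mu$ is log-concave and regular, then for all $n,d\geq1$,
$$
c\,\Phi(n,d)\leq\Gamma_\mu(n,d)\leq C\,\Phi(n,d)\,(1+\ln d)^C .
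$$
If in addition $\ell(V(t))|V'(t)|=O(V(t))$ for $1\leq V(t)<\infty$, then $\Gamma_\mu(n,d)=\Theta(\Phi(n,d))$.
\end{thm}

\begin{cor}\label{examples}
\begin{enumerate}
\item If $V(t)=|t|^a$ with $a\geq2$, then
$$
\Gamma_\mu(n,d)=\Theta\bigl(d\,\min\{d,\ln(2n)\}^{1/2-1/a}\bigr).
$$
\item If $V(t)=t^2/2+\eta t^4$ with $\eta>0$, then $\Gamma_\mu(d)=\Theta(d^{5/4})$.
\item For each $\gamma\in[1,2)$ there is an even log-concave density with $\Gamma_\mu(d)=d^{\gamma+o(1)}$.
\end{enumerate}
\end{cor}

Section 2 gives the construction. Section 3 proves the upper bounds and deduces Corollary \ref{examples}, and Section 4 contains some final remarks.

\section{Proof of the Lower Bounds}

Taking $d$ parallel hyperplanes $x_1=t$, with distinct $t\in(\alpha(1),\beta(1))$, shows that
\begin{equation}\label{baseline}
\Gamma_\mu(n,d)\geq d\rho(0)/e .
\end{equation}
Every improvement on this will come from the following Lemma.

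\begin{lem}\label{construction}
Let $\lambda\geq2/\ell(1)$, suppose that $b$ maximizes $\lambda t-V(t)$, and put $v=\max\{1,V(b)\}$. Let $j\geq v$ be an integer with $e^j\geq\lambda/\rho(b)$, and put $L=j\ell(v)/v$. If $n\geq e^j$ and $d\geq16\sqrt{jL\lambda}$, then
$$
\Gamma_\mu(n,d)\geq\frac{d}{3000}\sqrt{\frac{\lambda}{L}} .
$$
\end{lem}

\begin{proof}
We first record some facts about $\rho$. The choice of $b$ means that
\begin{equation}\label{tangent}
\rho(t)\leq\rho(b)e^{\lambda(b-t)}\qquad\text{for all }t .
\end{equation}
Taking $t=0$ gives $\lambda b\geq V(b)$. Together with $\lambda\ell(1)\geq 2$ this shows that $\lambda\ell(v)\geq v$, so $H:=L\lambda\geq j$. Taking $t=\beta(1)$ gives $\lambda b\geq\lambda\beta(1)-1$, so $b-1/\lambda\geq\alpha(1)$. By convexity $V\leq v$ on $[b-1/\lambda,b]$, and hence $\rho\geq\rho(b)/e$ on this interval.

By (\ref{tangent}), the mass to the right of $b$ is at most $\rho(b)/\lambda$. By (\ref{length}) we have $L\geq\ell(j)$, so $b-L\leq\alpha(j)$. Either $\alpha(j)$ is the left end of the support, or $V(\alpha(j))=j$ and convexity gives $V(\alpha(j)-y)\geq j+V(-y)$ for $y\geq 0$. In both cases the mass to the left of $b-L$ is at most $e^{-j}\leq\rho(b)/\lambda$.

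Next we build a polynomial concentrated near $b$. Parametrize $[b-L,b]$ by $t=b-L\sin^2\psi$ with $0\leq\psi\leq\pi/2$, so that $\cos2\psi$ is an affine function of $t$. Let $m=\lceil\pi\sqrt{2H/j}\rceil$. Then $m\geq2$ and $2\pi^2H\leq jm^2\leq30H$. Set
$$
F(\psi)=\frac{\sin m\psi}{m\sin\psi}=\frac1m\sum_{l=0}^{m-1}\cos\bigl((m-1-2l)\psi\bigr),\qquad Q(t)=F(\psi)^{2j}.
$$
Since $F^2$ is a polynomial of degree $m-1$ in $\cos 2\psi$, the function $Q$ is a polynomial in $t$ of degree $j(m-1)\leq5\sqrt{jH}$.

The numbers $(m-1-2l)^2$ have mean $(m^2-1)/3$, and $1-y^2/2\leq\cos y\leq1-2y^2/\pi^2$ for $|y|\leq\pi$. Thus for $m\psi\leq\pi$,
$$
\max\Bigl\{0,1-\frac{m^2\psi^2}{6}\Bigr\}\leq F(\psi)\leq1-\frac{m^2\psi^2}{2\pi^2}.
$$
For $m\psi\geq\pi$ we have $|F|\leq1/2$, because $\sin\psi\geq2\psi/\pi$. Since $\lambda(b-t)\leq H\psi^2$, it follows that
\begin{equation}\label{decay}
0\leq Q(t)\leq e^{-2\lambda(b-t)}+e^{-j}\qquad(b-L\leq t\leq b).
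\end{equation}
Let $I$ be the interval on which $\psi\leq1/(5\sqrt H)$. Then $I\subset[b-1/\lambda,b]$, and on $I$ we have $Q\geq1-jm^2\psi^2/3\geq1/2$.

Our example is $f=\sgn(p)$, where
$$
p(x)=\sum_{i=1}^NP(x_i),\qquad P(t)=Q(t)\cos\bigl(2\lceil d/2\rceil\psi\bigr),\qquad N=\Bigl\lceil\frac{\lambda}{16\rho(b)}\Bigr\rceil .
$$
The cosine is a Chebyshev polynomial of degree $\lceil d/2\rceil$ in $\cos 2\psi$. So $\deg p\leq5\sqrt{jH}+\lceil d/2\rceil\leq d$. Also $N\leq e^j\leq n$.

Let $\widetilde Q$ equal $Q$ on $[b-L,b]$ and $1$ elsewhere. By (\ref{tangent}), (\ref{decay}) and the two tail estimates, $\int\widetilde Q\,d\mu\leq4\rho(b)/\lambda$. Fix $i\leq N$. By Markov's inequality, with probability at least $1/2$ the other coordinates satisfy
$$
\sum_{l\leq N,\ l\neq i}\widetilde Q(x_l)<\frac12 .
$$
In that event they all lie in $[b-L,b]\setminus I$, and their contribution to $p$ is less than $1/2$ in absolute value. At successive extrema of the cosine in $I$, the value of $P$ is alternately at least $1/2$ and at most $-1/2$. So as $x_i$ runs through $I$, the number of sign changes of $p$ is at least
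$$
\Bigl\lfloor\frac{d}{5\pi\sqrt H}\Bigr\rfloor\geq\frac{d}{32\sqrt H}.
$$

Let $B_i$ be the part of $\partial\{p>0\}$ on which $x_i$ is the only one of $x_1,\ldots,x_N$ in $I$. Projection along the $i$th axis does not increase area counted with multiplicity, so
$$
\sigma(B_i)\geq\frac12\cdot\frac{\rho(b)}{e}\cdot\frac{d}{32\sqrt H}.
$$
The $B_i$ are disjoint. Summing over $i$ gives $\Gamma_\mu(f)\geq\lambda d/(1024e\sqrt H)$, which implies the claim.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{dichotomy}]
The linear lower bound is (\ref{baseline}). Suppose that the hypothesis of the Theorem fails. We claim that, after reflecting $\mu$ if necessary, there are $\lambda,b,v$ as in Lemma \ref{construction} with $z:=\lambda/\ell(v)$ arbitrarily large. Note that $\lambda\geq z\ell(1)$ is then large as well.

If $V$ is finite everywhere, the claim is the failure of (\ref{criterion}), with $\lambda=V'(b)$. Otherwise we may assume that the support has a finite right endpoint $b_\infty$. A maximizer $b$ then exists for every $\lambda>0$, and $V(b)\leq V(t)+\lambda(b_\infty-t)$ for each $t$ in the interior of the support. Hence $V(b)=o(\lambda)$ as $\lambda\to\infty$, and (\ref{length}) gives $\ell(v)=o(\lambda)$.

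Now $\lambda/\rho(b)\leq z\,v\ell(1)e^v/\rho(0)$, so we may take $j=\lceil Cv\ln z\rceil$. Lemma \ref{construction} gives
$$
\liminf_{d\to\infty}\frac{\Gamma_\mu(d)}{d}\geq c\sqrt{\frac{z}{\ln z}},
$$
and we let $z\to\infty$.
\end{proof}

From now on $\rho$ is continuous. Reflection preserves all of our hypotheses, so we work with the right tail only. Put
$$
g(v)=V'(\beta(v)),\qquad A(v)=\ell(v)g(v),\qquad S(v)=\sqrt{g(v)/\ell(v)} .
$$
By convexity $g$ and $A$ are nondecreasing, $A(v)\geq v$, $\beta$ is concave, and
\begin{equation}\label{steps}
\frac{y}{g(v+y)}\leq\beta(v+y)-\beta(v)\leq\frac{y}{g(v)}\qquad(v,y>0).
\end{equation}
If $\mu$ is regular and $\kappa=\log_2K$, then $g(v)\leq K(v/u)^\kappa g(u)$ for $1\leq u\leq v$. In that range we therefore have
\begin{equation}\label{growth}
g(v)\leq Cv^\kappa,\qquad A(v)\leq Cv^{\kappa+1},\qquad S(v)\leq C(v/u)^{\kappa/2}S(u).
\end{equation}
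Call $v$ \emph{admissible} if $1\leq v\leq\ln n$ and $vA(v)\leq d^2$. The positive $t$ in the definition of $\Phi$ contribute exactly the values $S(v)$ with $v$ admissible.

\begin{proof}[Proof of the lower bound in Theorem \ref{order}]
By (\ref{baseline}), it is enough to prove $\Gamma_\mu(n,d)\geq c\,dS(v)$ for each admissible $v$. Use (\ref{growth}) to choose $C_1\geq1$ with $g(u)e^u/\rho(0)\leq e^{C_1u}$ for all $u\geq1$, and set $u=v/(1024C_1^2)$. If $u<1$ or $g(u)<2/\ell(1)$, then $S(v)\leq C$ and (\ref{baseline}) suffices.

Otherwise apply Lemma \ref{construction} with $b=\beta(u)$, $\lambda=g(u)$ and $j=\lceil C_1u\rceil\leq2C_1u$. Its hypotheses hold because $j\leq v\leq\ln n$ and
$$
jL\lambda=\frac{j^2A(u)}{u}\leq4C_1^2\,uA(v)\leq\frac{d^2}{256}.
$$
Since $L\leq2C_1\ell(u)$, we obtain $\Gamma_\mu(n,d)\geq c\,dS(u)$. Finally, $S(u)\geq cS(v)$ by (\ref{growth}).
\end{proof}

\section{Proof of the Upper Bounds}

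Fix a nonconstant polynomial $p$ of degree at most $d$. We will bound the area of its whole zero set, so we may take $p$ to be square-free. The singular points of the zero set then have dimension at most $n-2$, and we discard them. Let $Z$ be the smooth hypersurface that remains, and let $\nu=\nabla p/|\nabla p|$ be its unit normal. Define a measure on $\R$ by
$$
M(B)=\int_Z\sum_{i=1}^n\nu_i(x)^2\,\one[x_i\in B]\,d\sigma(x).
$$
Then $\sigma(Z)=M(\R)$, and by reflection it is enough to bound $M([0,\infty))$. We will use Khintchine's inequality with Szarek's constant \cite{Szarek}: for independent uniform signs $\epsilon_i$ and real $a_i$, we have $\E|\sum\epsilon_ia_i|\geq(\frac12\sum a_i^2)^{1/2}$.

We first need a substitute for the rotations of \cite{Kane}. Suppose that for every $t$,
\begin{equation}\label{mixture}
\rho(t)=\rho_0(t)+\int\frac{\one[|t-z_\omega|<r_\omega]}{2r_\omega}\,d\tau(\omega),
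\end{equation}
where $\rho_0\geq0$ is Borel and $\tau$ is a measure on a set of \emph{labels} $\omega$. Define a random curve $X(\theta)$ in $\R^n$ with independent coordinates as follows. With probability $\int\rho_0$, coordinate $i$ is \emph{frozen} at a value drawn from the density proportional to $\rho_0$. Otherwise it receives a label $\omega$ drawn proportionally to $\tau$ and an independent uniform point $\xi$ of the unit sphere in $\R^3$, and
$$
X_i(\theta)=z_\omega+r_\omega(\xi_1\cos\theta+\xi_2\sin\theta).
$$
Let $Y(\theta)=X'(\theta)$ and $Y=Y(0)$. Since $\xi_1$ is uniform on $[-1,1]$, the point $X(0)$ has law $\mu^n$.

Write $\E_x$ for expectation given $X(0)=x$, defined from (\ref{mixture}) by Bayes' rule. Under $\E_x$ the coordinates remain independent. A frozen coordinate has $Y_i=0$. For a coordinate with label $\omega$, $Y_i$ is $\sqrt{r_\omega^2-(x_i-z_\omega)^2}$ times the cosine of a uniform angle.

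\begin{lem}\label{flux}
Let $\mathcal Z$ be the set of simple zeros of $p(X(\theta))$ in $[0,2\pi)$. Then $|\mathcal Z|\leq2d$. For every Borel function $F(x,y)\geq0$, which may also depend on the labels,
$$
\E\sum_{\theta\in\mathcal Z}F(X(\theta),Y(\theta))=2\pi\int_Z\E_x\bigl[F(x,Y)\,|\nu(x)\cdot Y|\bigr]\,d\sigma(x).
$$
\end{lem}

\begin{proof}
The first claim holds because $p(X(\theta))$ is a trigonometric polynomial of degree at most $d$. For the second, condition on the set $T$ of unfrozen coordinates and on their labels. Then $(X(0),(Y_i)_{i\in T})$ has a density on $\R^n\times\R^T$. This density is invariant under the flow $R_\theta$ that rotates all the pairs $(x_i-z_{\omega_i},y_i)$, $i\in T$, at unit speed, and the curve $(X(\theta),Y(\theta))$ follows this flow.

Consider the map $(\theta,\zeta)\mapsto R_{-\theta}\zeta$ on $[0,2\pi)\times(Z\times\R^T)$. Its Jacobian is the absolute value of the component of the flow normal to $Z\times\R^T$, namely $|\sum_{i\in T}\nu_iy_i|$. The preimages of a starting point at which the Jacobian is nonzero correspond exactly to $\mathcal Z$. The change of variables formula, with multiplicities, gives the identity for fixed $T$ and labels. Averaging over these by means of (\ref{mixture}) completes the proof.
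\end{proof}

This already controls the coordinates of moderate size.

\begin{cor}\label{bulk}
For every $v_1\geq1$,
$$
M([0,\beta(v_1)])\leq Cd\Bigl(1+\sup_{1\leq v\leq v_1}\sqrt{g(v+1)/\ell(v)}\Bigr).
$$
\end{cor}

\begin{proof}
Use the decomposition $\rho(t)=\rho(0)\int_0^\infty e^{-u}\one[\alpha(u)<t<\beta(u)]\,du$, with label $u$ and nothing frozen. Given $x_i=t$, the difference $u-V(t)$ is a standard exponential variable. So $\E_x|Y_i|=\frac2\pi w(x_i)$, where
$$
w(t)=\int_{V(t)}^\infty e^{V(t)-u}\sqrt{(\beta(u)-t)(t-\alpha(u))}\,du .
$$
The $Y_i$ are independent and symmetric. Khintchine's and Jensen's inequalities give $\E_x|\nu\cdot Y|\geq\frac{\sqrt2}{\pi}(\sum\nu_i^2w(x_i)^2)^{1/2}$. Lemma \ref{flux} with $F=1$ now yields
$$
\int_Z\Bigl(\sum_i\nu_i^2w(x_i)^2\Bigr)^{1/2}d\sigma\leq\frac d{\sqrt2}.
$$
Since $s\leq\sqrt s$ on $[0,1]$, it follows that $M(B)\leq d/\inf_Bw$.

For $0\leq t\leq\beta(1)$, the range $u\geq2$ gives $w(t)\geq e^{-2}\sqrt{(\beta(2)-\beta(1))|\alpha(2)|}$, which is a positive constant. For $t=\beta(v)$ with $v\geq1$, the range $u\geq v+1$ and (\ref{steps}) give $w(t)\geq e^{-1}\sqrt{\ell(v)/g(v+1)}$.
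\end{proof}

\begin{proof}[End of the proof of Theorem \ref{dichotomy}]
If $V$ is finite, then $\rho$ is continuous. By (\ref{criterion}) and (\ref{length}), $g(v+1)\leq C\ell(v+1)\leq2C\ell(v)$ for $v\geq 1$. Letting $v_1\to\infty$ in Corollary \ref{bulk} gives $\Gamma_\mu(d)=O(d)$.

For even, finite $V$, condition (\ref{criterion}) says that $V'(t)=O(t)$ as $t\to\infty$. This is equivalent to $V(t)=O(t^2)$, because $V(t)\leq tV'(t)\leq V(2t)$.
\end{proof}

When the tails are light, the bound of Corollary \ref{bulk} diverges with $v_1$, and distant coordinates need a different argument. We place the curve $X$ in a large family of identically distributed curves, each of which marks a different set of coordinates in the tail. Over the whole family, the gradients of $p$ span a space of small dimension. Such a space cannot be concentrated on many disjoint sets of coordinates.

\begin{lem}\label{rank}
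Let $I=[z-r/2,z+r/2]$ with $r>0$, let $L>0$, and let $k$ be a positive integer. Write $\rho_*(t)=\min_{[t-r,t+r]}\rho$, and suppose that $\rho_*>0$ on $[z-L,z]$. For $\phi\in\R^k$ put $D(\phi)=\frac Lk\sum_{l=1}^k\sin^2\phi_l$. Then
$$
M(I)\leq\frac{6d^2}{r}\Bigl(2e\Bigl(1+\frac dk\Bigr)\Bigr)^k\ \E\,\frac{\max_I\rho}{\rho_*(z-D(\phi))},
$$
where $\phi$ is uniform on $[0,\pi]^k$.
\end{lem}

\begin{proof}
For a positive integer $m$, take as labels the finite group $U=(\frac\pi m\Z/\pi\Z)^k$. Give the label $\omega$ the center $z_\omega=z-D(\omega)$, the radius $r$, and the mass
$$
q=2r\Bigl(\sum_{u\in U}\frac1{\rho_*(z-D(u))}\Bigr)^{-1}.
$$
Since $\one[|t-z_\omega|<r]\leq\rho(t)/\rho_*(z_\omega)$, the labelled part of (\ref{mixture}) is at most $\rho$. We let $\rho_0$ be the remainder.

Let $T$ be the set of unfrozen coordinates, with labels $\omega_i$, and for $u\in U$ let $T_u=\{i\in T:\omega_i=u\}$. We apply Lemma \ref{flux} to
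$$
F(x,y)=\frac{\sum_{i\in T_0}(y_i\,\partial_ip(x))^2}{\sum_{i\in T}(y_i\,\partial_ip(x))^2},
$$
with $0/0=0$. Let $J$ be the common value of the two sides of that Lemma.

We bound $J$ from below using the right side. The function $F$ does not depend on the signs of the $y_i$, and $\sum\nu_i^2Y_i^2\leq r^2$. Khintchine's inequality therefore gives
$$
\E_x\bigl[F\,|\nu\cdot Y|\bigr]\geq\frac1{\sqrt2\,r}\sum_i\nu_i^2\,\E_x\bigl[Y_i^2\one[i\in T_0]\bigr].
$$
For $x_i\in I$ the last expectation equals
$$
\frac{q}{2r\rho(x_i)}\cdot\frac{r^2-(x_i-z)^2}{2}\geq\frac{3qr}{16\max_I\rho}.
$$
Since $2\pi\cdot3/(16\sqrt2)>1/2$, we conclude that
\begin{equation}\label{Jlower}
J\geq\frac{q\,M(I)}{2\max_I\rho}.
\end{equation}

We bound $J$ from above using the left side. For $u\in U$, let $X^u(\theta)$ be the curve obtained by replacing each label $\omega_i$ with $\omega_i-u$ and keeping all other random choices. This replacement preserves the joint distribution. It also leaves $Y(\theta)$ unchanged, and it turns $T_u$ into the set with label $0$. Define
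$$
G(\theta,u)=\bigl(Y_i(\theta)\,\partial_ip(X^u(\theta))\bigr)_{i\in T}\in\R^T,
$$
and let $\mathcal Z_u$ be the set of simple zeros of $p(X^u(\theta))$. At such a zero $G\neq0$, since its coordinates sum to the derivative of $p(X^u(\theta))$. Averaging over $u$ gives
\begin{equation}\label{average}
J=\frac1{|U|}\,\E\sum_{u\in U}\ \sum_{\theta\in\mathcal Z_u}\ \sum_{i\in T_u}\frac{G_i(\theta,u)^2}{|G(\theta,u)|^2}.
\end{equation}

Now fix all the random choices. Each coordinate of $X^u(\theta)$ is an affine function of $e^{\pm\mathrm i\theta}$ and of the $e^{\pm2\mathrm iu_l}$. So $G$ is a linear combination, with fixed vector coefficients, of the functions $e^{\mathrm i(s\theta+2\chi\cdot u)}$ with $s\in\Z$, $\chi\in\Z^k$, $|s|\leq d$ and $\sum|\chi_l|\leq d$. The values of $G$ therefore span a subspace $W\subset\R^T$ with
$$
\dim W\leq(2d+1)\,2^k\binom{k+d}{k}\leq3d\bigl(2e(1+d/k)\bigr)^k=:\Delta .
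$$
Let $\Pi$ be the orthogonal projection onto $W$. By Cauchy--Schwarz, every $y\in W$ satisfies $y_i^2\leq\Pi_{ii}|y|^2$. (This is the usual bound by leverage scores.) The sets $T_u$ partition $T$, each $\mathcal Z_u$ has at most $2d$ elements, and $\sum_i\Pi_{ii}=\dim W$. Hence (\ref{average}) gives $J\leq2d\Delta/|U|$.

Combining this with (\ref{Jlower}) and the value of $q$, we find
$$
M(I)\leq\frac{2d\Delta}{r}\cdot\frac1{|U|}\sum_{u\in U}\frac{\max_I\rho}{\rho_*(z-D(u))}.
$$
The number $\Delta$ does not depend on $m$, and the summand is continuous in $u$. Letting $m\to\infty$ proves the Lemma.
\end{proof}

For regular $\mu$, set $h(v)=1$ if $A(v)=O(v)$ on $[1,\infty)$, and $h(v)=1+\ln v$ otherwise. In both cases $\ln(A(v)/v)\leq Ch(v)$, by (\ref{growth}).

\begin{cor}\label{tail}
Let $\mu$ be regular. There is a constant $C_2$ such that, whenever $m\geq1$ and $mA(m)>d^2$, the level $v_1=\lceil C_2\,m\,h(m)\rceil$ satisfies $M([\beta(v_1),\infty))\leq C$.
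\end{cor}

\begin{proof}
Let $B\geq4$ be a constant to be chosen. Take $C_2$ so large that every $v\geq v_1$ satisfies $v\geq K+2$ and $v/h(v)\geq B^2m$. Fix an integer $v\geq v_1$, and abbreviate $A=A(v)$ and $h=h(v)$. We apply Lemma \ref{rank} with
$$
I=[\beta(v),\beta(v+1)],\qquad L=\ell(v/2)\geq\ell(v)/2,\qquad k=\lfloor v/(Bh)\rfloor\geq v/(2Bh).
$$

By (\ref{steps}) and regularity, the length $r$ of $I$ lies between $1/(Kg(v))$ and $1/g(v)$, and its center $z$ satisfies $z+r\leq\beta(v+1+K)$. By the concavity of $\beta$ we have $z-r\geq\beta(v-1)\geq\beta(v/2)$, so $z-r-L\geq\alpha(v/2)$. To the right of $\beta(v/2)$ the slope of $V$ is at least $g(v)/K$. So for $0\leq D\leq L$, on the interval $[z-D-r,z-D+r]$ we have
$$
V\leq\max\bigl\{v/2,\ v+1+K-Dg(v)/K\bigr\}.
$$
In particular $\rho_*>0$ on $[z-L,z]$. Also $\max_I\rho=\rho(0)e^{-v}$. For a uniform angle $\phi$ and $s>0$, the inequality $\sin\phi\geq2\phi/\pi$ on $[0,\pi/2]$ gives $\E e^{-s\sin^2\phi}\leq s^{-1/2}$. Lemma \ref{rank} now yields
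\begin{equation}\label{window}
M(I)\leq Cd^2g(v)\Bigl(2e\Bigl(1+\frac dk\Bigr)\Bigr)^k\Bigl[e^{-v/2}+\Bigl(\frac{2Kk}{A}\Bigr)^{k/2}\Bigr].
\end{equation}

Our choices imply that
$$
k\leq\frac AB\qquad\text{and}\qquad d^2<mA\leq\frac{vA}{B^2h}\leq\frac{2kA}{B}.
$$
For the first term of (\ref{window}), these give $d/k\leq2\sqrt{hA/v}$. Hence $\ln(2e(1+d/k))\leq Ch$, with $C$ independent of $B$. For large $B$ we get
$$
\bigl(2e(1+d/k)\bigr)^ke^{-v/2}\leq e^{Cv/B-v/2}\leq e^{-v/4}\leq e^{-k}.
$$
For the second term, again for large $B$,
$$
2e\Bigl(1+\frac dk\Bigr)\sqrt{\frac{2Kk}{A}}=2e\sqrt{2K}\Bigl(\sqrt{\frac kA}+\frac d{\sqrt{kA}}\Bigr)\leq\frac{6e\sqrt{2K}}{\sqrt B}\leq\frac1e .
$$
Fix such a $B$. Since $d^2\leq vA$, the estimates (\ref{growth}) and (\ref{window}) give
$$
M([\beta(v),\beta(v+1)])\leq Cv^{2\kappa+2}\exp\Bigl(-\frac{v}{2B(1+\ln v)}\Bigr).
$$
The right side is summable over $v\geq1$ and does not involve $n$ or $d$. These intervals, for $v\geq v_1$, cover the part of $[\beta(v_1),\infty)$ on which $\rho>0$, and $M$ vanishes on the rest.
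\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{order}]
Let $m$ be twice the supremum of the admissible levels, or $m=2$ if there are none. Then $m$ is not admissible, and $m\leq2d$ because $A(v)\geq v$. For all $v\geq1$ we have
\begin{equation}\label{compare}
d\,S(v)\leq C\max\{1,v/m\}^{\kappa/2}\,\Phi(n,d).
\end{equation}
This follows from (\ref{growth}), using the admissible level $u=\min\{v,m/4\}$ if $m\geq4$, and $u=1$ otherwise.

Suppose first that $m>\ln n$, and set $v_1=m$. A line parallel to an axis meets $Z$ transversally at most $d$ times. Projecting along each axis gives
$$
M([\beta(v_1),\infty))\leq\sum_i\int_Z|\nu_i|\,\one[x_i\geq\beta(m)]\,d\sigma\leq nd\rho(0)e^{-m}\leq d\rho(0).
$$
If instead $m\leq\ln n$, then $mA(m)>d^2$, and we take $v_1$ from Corollary \ref{tail}.

In both cases $v_1\leq Cm\,h(m)$ and $M([\beta(v_1),\infty))\leq Cd$. Corollary \ref{bulk}, the inequality $g(v+1)\leq Kg(v)$ and (\ref{compare}) now give
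$$
M([0,\infty))\leq C\,h(m)^{\kappa/2}\,\Phi(n,d).
$$
We always have $h(m)\leq1+\ln(2d)$, and $h=1$ under the additional hypothesis of the Theorem. The same argument applies to the left tail.
\end{proof}

\begin{proof}[Proof of Corollary \ref{examples}]
All estimates below are for $v\geq1$. If $V=|t|^a$, then $\ell(v)=2v^{1/a}$ and $g(v)=av^{1-1/a}$. Thus $\mu$ is regular, $A(v)=\Theta(v)$ and $S(v)=\Theta(v^{1/2-1/a})$. Theorem \ref{order} gives the first claim. For $V=t^2/2+\eta t^4$ the same orders hold with $a=4$, which gives the second.

The first claim supplies every $\gamma\in[1,3/2)$. For $V=e^{|t|}-1$ we have $g(v)=v+1$ and $\ell(v)=2\ln(v+1)$. This measure is regular, and Theorem \ref{order} gives $\gamma=3/2$.

Finally, for $s>0$ let $V=(1-t^2)^{-s}-1$ on $(-1,1)$ and $V=\infty$ elsewhere. This measure is also regular, with $\ell(v)=\Theta(1)$ and $g(v)=\Theta(v^{1+1/s})$. The condition $vA(v)\leq d^2$ allows levels up to order $d^{2s/(2s+1)}$, where $S$ has order $d^{(s+1)/(2s+1)}$. Hence $\gamma=\frac32+\frac1{4s+2}$, which takes every value in $(3/2,2)$.
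\end{proof}

\section{Conclusion}

For i.i.d.\ coordinates with an even log-concave density, Kane's linear bound holds up to a constant exactly when the potential grows at most quadratically. Without symmetry the two tails interact, since a long tail on one side compensates for a steep one on the other. For example, the Gumbel potential $V(t)=e^t-1-t$ has $\ell(v)\geq v$ and $|V'|=O(1+V)$. It satisfies the linear bound despite having a doubly exponential tail.

For $V=|t|^a$ with $a>2$, our examples of area $d^{3/2-1/a}$ use exponentially many variables in $d$. Corollary \ref{examples} shows that this is necessary: in dimension polynomial in $d$, the area exceeds $d$ by at most a power of $\ln d$.

Two questions remain. We do not know whether the logarithmic factor in Theorem \ref{order} can be removed for all regular measures. For measures that are not regular, Theorem \ref{dichotomy} decides whether the growth is linear, but we have not determined the rate when it is faster.

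\end{document}
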